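\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}{Problem}

\title{\Large An explicit sum-of-squares certificate on the hypercube:\\
{\large A computer-free proof of Polak's counterexample\\ to a conjecture of De Klerk and Laurent}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For even $n$, let $C_n$ be the least constant for which $x_1\cdots x_n+C_n$ lies in the degree-$n$ truncated quadratic module of $[0,1]^n$. De Klerk and Laurent conjectured that $C_n=1/(n(n+2))$. Polak refuted this by proving $C_8\le 11/1000$, with a certificate that was obtained from a semidefinite program and verified by computer. We prove $C_8\le 7/640<11/1000$ by one explicit identity that can be checked by hand. The main idea is to add a ninth variable, which enlarges the symmetry group without raising the degree. The proof uses only Newton's formulas and the discriminants of eight binary quadratic forms.
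\end{abstract}

\section{Introduction}

Put $g_i=x_i-x_i^2$, so that the hypercube $[0,1]^n$ is the set where $g_1,\ldots,g_n$ are nonnegative. For even $r$, the truncated quadratic module $M_{n,r}(\mathbf g)$ consists of the polynomials
$$
\sigma_0+\sigma_1g_1+\cdots+\sigma_ng_n
$$
in which every $\sigma_i$ is a sum of squares and every summand has degree at most $r$. For even $n$, we write $C_n$ for the least $C$ with $x_1\cdots x_n+C\in M_{n,n}(\mathbf g)$.

On the evidence of the cases $n=2,4,6$, De Klerk and Laurent~\cite{KL} conjectured that $C_n=1/(n(n+2))$. Polak~\cite{Polak} showed that this fails for $n=8$. The first version of his paper proves $C_8\le 11/1000$, and the revised version states the strict inequality. We give an elementary proof of both statements, with a slightly smaller constant.

\begin{theorem}\label{thm:main}
The polynomial $x_1x_2\cdots x_8+\frac{7}{640}$ belongs to $M_{8,8}(\mathbf g)$. Hence
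$$
C_8\le \tfrac{7}{640}<\tfrac{11}{1000}<\tfrac1{80}.
$$
\end{theorem}

There is little room to spare: $7/640=0.0109375$, while the numerical value of $C_8$ reported in~\cite{Polak} is $0.010717341$.

\paragraph{Motivation.}
The constants $C_n$ measure the cost of turning a certificate that uses products of the constraints into one that uses each constraint separately. They were introduced in~\cite{KL} with Putinar-type error bounds in mind, and Magron~\cite{Magron} derived such bounds conditionally on the conjecture. For unconditional convergence rates on the hypercube, see~\cite{BS,GKV} and the announcement~\cite{Optimal}. Those results concern large degree, whereas Theorem~\ref{thm:main} concerns the lowest possible degree.

The only earlier proof of the counterexample that we know is Polak's. It block-diagonalizes a semidefinite program with the representation theory of $S_8$ and $S_7$, following Gatermann and Parrilo~\cite{GP}, and then rounds a high-precision solution. In the first version, the result is four rational Gram matrices, of orders $10$, $3$, $2$ and $13$, whose $155$ entries satisfy $67$ equations. The matrices are supplied as data files, and a program checks the equations and all principal minors.

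\paragraph{Contribution.}
We replace this computation by the identity in Proposition~\ref{prop:certificate}, whose verification is printed in full. Two choices make the identity small.

First, we view $x_1\cdots x_8$ as the restriction to a facet of an even symmetric polynomial of degree $8$ in nine variables. The symmetry group grows from $S_8$ to $S_9\times\{\pm1\}$, and only $41$ coefficients have to be compared. Moreover, a single fixed sum of squares, called $u^2V$ below, takes the place of the two blocks of nontrivial type in~\cite{Polak}.

Second, we describe symmetric polynomials by the sum of the variables and by moments that vanish at the vertices of the cube. In these coordinates, multiplying by a constraint and summing over all constraints sends monomials to monomials.

Several ingredients come from earlier work. On the vertices of the cube, the ninth variable expresses the relation between $\mathrm{AND}_n$ and $\mathrm{EQUALITY}_{n+1}$ that Ambainis and Iraids~\cite{AI} use for quantum query algorithms. Symmetrized squares of products of differences, such as $V$, are the building blocks in Blekherman's description of symmetric sums of squares on the Boolean cube (see~\cite{LPWY,AI}), and they also occur in~\cite{Polak}. We were guided by two numerical observations of Polak: the multiplier of a constraint can be built from squares of polynomials symmetric in the other variables, and the Boolean relaxation appears to have the same optimum. No result of these papers is needed in the proof.

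\paragraph{Structure.}
Section~\ref{sec:symmetry} introduces the ninth variable and the coordinates. Section~\ref{sec:expansion} expands two polynomials in these coordinates. Section~\ref{sec:certificate} states and verifies the certificate. Section~\ref{sec:boolean}, which is not part of the proof, explains where the certificate comes from.

\section{Symmetry from a ninth variable}\label{sec:symmetry}

We work in $\mathbb R[z_1,\ldots,z_9]$. Let $N$ be the convex cone of all polynomials $\sigma_0+\sum_{i=1}^9(1-z_i^2)\sigma_i$, where the $\sigma_i$ are sums of squares and every summand has degree at most $8$. Let $e_k$ be the $k$th elementary symmetric polynomial, and put
$$
P:=1+e_2+e_4+e_6+e_8=\frac12\prod_{i=1}^9(1+z_i)+\frac12\prod_{i=1}^9(1-z_i).
$$
The terms of degree $9$ in the two products cancel. This is why the extra variable does not raise the degree.

\begin{proposition}\label{prop:ninth}
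If $P+c\in N$, then $x_1\cdots x_8+c/256\in M_{8,8}(\mathbf g)$.
\end{proposition}

\begin{proof}
Substitute $z_9=1$ and $z_i=2x_i-1$ for $i\le 8$. Then $P$ becomes $256\,x_1\cdots x_8$. The polynomial $1-z_i^2$ becomes $4g_i$ for $i\le8$, and $0$ for $i=9$. Squares remain squares, and degrees do not increase.
\end{proof}

We will show that $P+\frac{14}{5}\in N$. Our coordinates are
$$
u:=\sum_{i=1}^9z_i,\qquad m_k:=\sum_{i=1}^9(1-z_i^2)z_i^k\quad(k\ge0),
$$
so $\deg u=1$ and $\deg m_k=k+2$. The power sums $p_k=\sum_iz_i^k$ satisfy $p_0=9$, $p_1=u$ and $p_{k+2}=p_k-m_k$. Therefore, for $k\ge2$,
\begin{equation}\label{eq:powersums}
p_k=\begin{cases}9-d_k&\text{if $k$ is even},\\ u-d_k&\text{if $k$ is odd},\end{cases}
\qquad\text{where}\quad d_k:=m_{k-2}+m_{k-4}+\cdots,
\end{equation}
and the last sum ends with $m_0$ or $m_1$.

For a polynomial $f(t)$ whose coefficients are polynomials in $u,m_0,m_1,\ldots$, write
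$$
\langle f\rangle:=\sum_{i=1}^9(1-z_i^2)f(z_i).
$$
To compute $\langle f\rangle$, expand $f$ in powers of $t$ and replace $t^k$ by $m_k$, including $t^0$ by $m_0$. For example, $\langle u^2+m_0t^2\rangle=m_0u^2+m_0m_2$.

Finally, we define the sum of squares
$$
V:=\frac18\sum (z_{i_1}-z_{i_2})^2(z_{i_3}-z_{i_4})^2(z_{i_5}-z_{i_6})^2,
$$
where $(i_1,\ldots,i_6)$ runs over all sequences of six distinct elements of $\{1,\ldots,9\}$.

\section{Expansion via Newton's formulas}\label{sec:expansion}

We express $P$ and $V$ in the new coordinates. The tool is Newton's formulas, in the form of the power series identity
\begin{equation}\label{eq:newton}
\sum_{k\ge0}e_ks^k=\prod_{i=1}^9(1+z_is)=\exp\Big(-\sum_{k\ge1}\frac{p_k(-s)^k}{k}\Big).
\end{equation}
Define $K_0=1$, $K_1=u$ and $K_{j+1}=uK_j-j(8-j)K_{j-1}$. These are rescaled Krawtchouk polynomials:
\begin{gather*}
K_2=u^2-7,\qquad K_3=u^3-19u,\qquad K_4=u^4-34u^2+105,\qquad K_5=u^5-50u^3+409u,\\
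K_6=u^6-65u^4+919u^2-1575,\qquad K_8=(u^2-1)(u^2-9)(u^2-25)(u^2-49).
\end{gather*}

\begin{lemma}\label{lem:P}
We have
\begin{align*}
8!\,P={}&K_8+28K_6d_2-112K_5d_3+210K_4(d_2^2+2d_4)-224K_3(5d_2d_3+6d_5)\\
&+140K_2(3d_2^3+8d_3^2+18d_2d_4+24d_6)-48u(35d_2^2d_3+70d_3d_4+84d_2d_5+120d_7)\\
&+105d_2^4+1120d_2d_3^2+1260d_2^2d_4+1260d_4^2+2688d_3d_5+3360d_2d_6+5040d_8.
\end{align*}
\end{lemma}

\begin{proof}
Divide~\eqref{eq:newton} by $1-s^2$. The coefficient of $s^8$ in the quotient is $P$. By~\eqref{eq:powersums}, the quotient equals
$$
F(s)\exp\Big(\sum_{k\ge2}\frac{d_k(-s)^k}{k}\Big),\qquad\text{where}\quad F(s):=(1+s)^{(7+u)/2}(1-s)^{(7-u)/2}.
$$
From $F(0)=1$ and $(1-s^2)F'=(u-7s)F$ we get $F(s)=\sum_jK_js^j/j!$. Expanding the exponential up to $s^8$ gives the formula.
\end{proof}

\begin{lemma}\label{lem:V}
We have
\begin{align*}
V={}&(25-u^2)(49-u^2)(81-u^2)-(27u^4-2586u^2+47439)d_2+(88u^3-4888u)d_3\\
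&-(294u^2-8694)d_4+672ud_5-1008d_6\\
&-(177u^2-6237)d_2^2+600ud_2d_3-966d_2d_4-256d_3^2-231d_2^3.
\end{align*}
\end{lemma}

\begin{proof}
Let $[a,b]$ be the sum of all monomials in which $a$ variables have exponent $2$, another $b$ variables have exponent $1$, and no other variable occurs. By symmetry, each factor $(z_i-z_j)^2$ in the definition of $V$ may be replaced by $2(z_i^2-z_iz_j)$. Counting index sequences gives
$$
V=(3!\cdot6\cdot5\cdot4)\,[3,0]-(3\cdot2!\cdot2!\cdot5\cdot4)\,[2,2]+(3\cdot4!\cdot4)\,[1,4]-6!\,e_6.
$$
Since
$$
e_3^2=[3,0]+2[2,2]+6[1,4]+20e_6,\qquad e_2e_4=[2,2]+4[1,4]+15e_6,\qquad e_1e_5=[1,4]+6e_6,
$$
this says that $V=720e_3^2-1680e_2e_4+2688e_1e_5-6048e_6$. By~\eqref{eq:newton},
\begin{align*}
V={}&-u^6+27u^4p_2-88u^3p_3-177u^2p_2^2+294u^2p_4+600up_2p_3-672up_5\\
&+231p_2^3-966p_2p_4-256p_3^2+1008p_6.
\end{align*}
Now substitute~\eqref{eq:powersums}.
\end{proof}

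\section{The certificate and its exact verification}\label{sec:certificate}

The main part of the certificate consists of $u^2V$ and the squares of six polynomials. All decimals in this section are exact.
\begin{align*}
q&:=u^4-49.1u^2+305+(12u^2-100)m_0+9m_0^2-32um_1+28m_2,\\
r_1&:=16m_1+(2t-4u)m_0-tu^2-10t^2u+24t^3+14u-46t,\\
r_2&:=(19u-7t)m_0+4u^3-24tu^2+98t^2u-48t^3-128u+48t,\\
r_3&:=(9u-28t)m_0+u^3-4tu^2+35t^2u-68t^3-46u+112t,\\
r_4&:=6m_0+2u^2-8tu+4t^2-55,\\
r_5&:=3tu^2-5u-35t.
\end{align*}
The remainder is $R:=\sigma+\langle\rho+(1-t^2)\tau\rangle$, where
\begin{align*}
\sigma:={}&\{10.95u^4-1134u^2+30559\}+\{15m_0^4-46m_0^2um_1+64u^2m_1^2\}\\
&+1120m_2^2+m_0^2(u^4+72u^2+250),\\
\rho:={}&t^2\{63m_0^2-132m_0tu+70t^2u^2\}+\{54u^2-704tu+3253t^2\}+2t^2u^4+m_0^2(3u^2+12),\\
\tau:={}&u^2\{48u^2-8tu+t^2\}+t^2\{3564u^2-7368tu+3860t^2\}\\
&+\{1331u^2-4232tu+3392t^2\}+\{220t^4-5600t^2+40505\}.
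\end{align*}

\begin{proposition}\label{prop:certificate}
The following identity holds:
\begin{equation}\label{eq:certificate}
4\cdot 8!\,\Big(P+\frac{14}{5}\Big)=u^2V+5q^2+\big\langle14r_1^2+r_2^2+3r_3^2+63r_4^2+12r_5^2\big\rangle+R.
\end{equation}
\end{proposition}

\begin{proof}
Table~\ref{tab:check} lists all coefficients of all terms of~\eqref{eq:certificate}, as polynomials in $u,m_0,\ldots,m_6$. The columns for the left-hand side and for $u^2V$ come from Lemmas~\ref{lem:P} and~\ref{lem:V}, with $d_k=m_{k-2}+m_{k-4}+\cdots$. The other columns come from multiplying out the polynomials above and replacing $t^k$ by $m_k$ inside $\langle\cdot\rangle$. In every row, the first number is the sum of the others.
\end{proof}

\begin{table}[p]
\centering\footnotesize
\setlength{\tabcolsep}{4pt}
\renewcommand{\arraystretch}{1.2}
$\begin{array}{|l|r||r|r|r|r|r|r|r|r|}
\hline
&\text{left side}&u^2V&5q^2&\langle14r_1^2\rangle&\langle r_2^2\rangle&\langle3r_3^2\rangle&\langle63r_4^2\rangle&\langle12r_5^2\rangle&R\\
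\hline
u^8&4&-1&5&&&&&&\\
u^6&-336&155&-491&&&&&&\\
u^4&7896&-7219&15104.05&&&&&&10.95\\
u^2&-51664&99225&-149755&&&&&&-1134\\
1&495684&&465125&&&&&&30559\\
\hline
m_0u^6&112&-27&120&&16&3&&&\\
m_0u^4&-5600&2292&-6892&&-1024&-276&252&&48\\
m_0u^2&59248&-39753&85700&2744&16384&6348&-13860&300&1385\\
m_0&-73920&&-305000&&&&190575&&40505\\
m_1u^5&-448&88&-320&&-192&-24&&&\\
m_1u^3&17024&-4216&15712&-392&6528&1776&-2016&-360&-8\\
m_1u&-104128&&-97600&-18032&-12288&-30912&55440&4200&-4936\\
m_2u^4&1680&-294&280&14&1360&258&&108&-46\\
m_2u^2&-43680&7686&-13748&-2632&-27392&-12348&5040&-2520&2234\\
m_2&102480&&85400&29624&2304&37632&-27720&14700&-39460\\
m_3u^3&-5376&672&&280&-5088&-1248&&&8\\
m_3u&79104&&&22288&21696&42288&-4032&&-3136\\
m_4u^2&13440&-1008&&728&11908&5307&&&-3495\\
m_4&-73920&&&-30912&-4608&-45696&1008&&6288\\
m_5u&-23040&&&-6720&-9408&-14280&&&7368\\
m_6&20160&&&8064&2304&13872&&&-4080\\
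\hline
m_0^2u^4&840&-177&810&&152&54&&&1\\
m_0^2u^2&-18480&5271&-16419&-1568&-4864&-2484&1512&&72\\
m_0^2&36120&&77450&&&&-41580&&250\\
m_0m_1u^3&-4480&600&-3840&112&-968&-384&&&\\
m_0m_1u&55552&&32000&12208&3616&13776&-6048&&\\
m_0m_2u^2&10080&-966&3360&1064&4060&2562&&&\\
m_0m_2&-47040&&-28000&-2576&-672&-18816&3024&&\\
m_0m_3u&-16128&&&-3248&-3196&-9552&&&-132\\
m_0m_4&13440&&&1344&672&11424&&&\\
m_1^2u^2&4480&-256&5120&-448&&&&&64\\
m_1^2&-20608&&&-20608&&&&&\\
m_1m_2u&-13440&&-8960&-4480&&&&&\\
m_1m_3&10752&&&10752&&&&&\\
m_2^2&5040&&3920&&&&&&1120\\
\hline
m_0^3u^2&1680&-231&1080&224&361&243&&&3\\
m_0^3&-6720&&-9000&&&&2268&&12\\
m_0^2m_1u&-6720&&-2880&-2016&-266&-1512&&&-46\\
m_0^2m_2&5040&&2520&56&49&2352&&&63\\
m_0m_1^2&4480&&&4480&&&&&\\
m_0^4&420&&405&&&&&&15\\
\hline
\end{array}$
\caption{The coefficients of the terms of~\eqref{eq:certificate}. Empty entries are zero.}\label{tab:check}
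\end{table}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each of the eight expressions in braces has the form $\alpha X^2-2\beta XY+\gamma Y^2$, with monomials $X,Y$ and $\alpha>0$. Such an expression is a sum of two squares when $\beta^2<\alpha\gamma$. In order of appearance, these inequalities are
\begin{gather*}
567^2<10.95\cdot30559,\qquad 23^2<15\cdot64,\qquad 66^2<63\cdot70,\qquad 352^2<54\cdot3253,\\
4^2<48\cdot 1,\qquad 3684^2<3564\cdot3860,\qquad 2116^2<1331\cdot3392,\qquad 2800^2<220\cdot40505,
\end{gather*}
and all of them hold. Hence $\sigma$, $\rho(z_i)$ and $\tau(z_i)$ are sums of squares. Their degrees in $z$ are at most $8$, $6$ and $4$, respectively, so
$$
R=\Big(\sigma+\sum_{i=1}^9(1-z_i^2)^2\tau(z_i)\Big)+\sum_{i=1}^9(1-z_i^2)\rho(z_i)\in N.
$$
Next, $u^2V+5q^2$ is a sum of squares of degree at most $8$. Each $r_j(z_i)$ has degree at most $3$, so $\langle r_j^2\rangle\in N$. Thus~\eqref{eq:certificate} shows that $P+\frac{14}5\in N$. Since $\frac{14}{5}\cdot\frac1{256}=\frac7{640}$, Proposition~\ref{prop:ninth} completes the proof.
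\end{proof}

\section{Further remarks: the certificate on the Boolean cube}\label{sec:boolean}

The shape of~\eqref{eq:certificate} can be read off from the vertices $z\in\{\pm1\}^9$. There all $m_k$ vanish and $u$ is an odd integer. The polynomial $P$ equals $256$ if $|u|=9$, and $0$ otherwise. By Lemma~\ref{lem:V}, the polynomial $u^2V$ vanishes unless $|u|=1$ or $|u|=3$, and its values in these two cases are in the ratio $2:9$.

Let $f$ be the even quartic with $f(7)=1$, $f(5)=-1$ and $f(3)=y$. Interpolation gives $f(1)=(9y+6)/5$ and $f(9)=(14y+51)/5$. The numbers $1-f(1)^2$ and $1-f(3)^2$ are in the ratio $2:9$ when $679y^2+972y+149=0$. Take the root in $(-1,1)$. Then, for some $\lambda>0$,
$$
f(u)^2+\lambda u^2V=1+\big(f(9)^2-1\big)\frac{P}{256}\quad\text{on }\{\pm1\}^9,
\qquad\text{with}\quad f(9)=\frac{795+2\sqrt{5401}}{97}.
$$
Set $z_9=1$ as in Proposition~\ref{prop:ninth}. It follows that $x_1\cdots x_8+C^*$ agrees on $\{0,1\}^8$ with a sum of squares of degree $8$, where
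$$
C^*:=\frac{1}{f(9)^2-1}=0.010717341\ldots
$$

Up to a scalar, $f$ is approximately $u^4-49.3u^2+311$. Raising the constant from $C^*$ to $7/640$ allows the simpler quartic with which $q$ begins, and a simple weight for $u^2V$. The rest of~\eqref{eq:certificate} extends this identity from the vertices to all of $\mathbb R^9$ by completing squares. The square of $r_1$ accounts for the terms with $m_1^2$, $m_1m_2$ and $m_1m_3$, and the squares of $r_2,r_3,r_4$ account for the products involving $m_0$. Apart from a few terms, what is left is $\langle h\rangle$ for a polynomial $h$ in $t$ and $u$ alone, which is covered by $r_5$ and the binary forms.

The number $C^*$ agrees with the numerical value of $C_8$ in~\cite{Polak} to all nine decimals given there. This is consistent with Polak's question whether the Boolean relaxation determines $C_n$. We have not proved equality.

\begin{problem}
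Is $C_8=C^*$?
\end{problem}

\end{document}
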